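\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Action-Manipulation Attacks Against UCB:\\ The Cost Bound by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who can redirect the actions of a bandit algorithm can steer it toward a target arm without knowing the mean rewards. The main theorem of Liu and Lai (2020) bounds the cost of such an attack on the Upper Confidence Bound (UCB) algorithm by an explicit quantity $B(T)=\mathcal{O}(\log T)$. We give a short proof that adds up one set of observed rewards in two ways: by the arm requested and by the arm played. It needs no confidence interval for any corrupted average and no count of the attacker's mistakes. It also removes a factor of the number of arms from the leading term. As printed, the original statement omits a start-up cost and is false for some parameters. We prove the bound $\frac{17}{18}B(T)+C$ under the original hypotheses, where $C$ is explicit and independent of $T$. The printed inequality follows, with its exact constants, whenever $B(T)\ge 18C$.
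\end{abstract}

\begin{IEEEkeywords}
Stochastic bandits, action-manipulation attack, UCB, double counting.
\end{IEEEkeywords}

\section{Introduction}
Bandit algorithms are used in recommendation, advertising and communication systems, where other parties may gain by influencing their decisions. It is therefore useful to know how cheaply such an algorithm can be misled, and to have an explanation that is easy to verify.

The work closest to ours concerns online attacks on stochastic bandits. \cite{jun} shows that an attacker who alters rewards can drive UCB to a target arm at logarithmic cost, and \cite{zuo} sharpens this cost and gives lower bounds. \cite{liulai} introduces an attacker who can alter only actions. Its strategy replaces each non-target action by the arm with the smallest lower confidence bound (LCB). Its main result, Theorem~1 there, bounds the cost of this strategy against UCB. The same paper designs a defense, which we do not treat. \cite{linear} and \cite{rl} develop different, randomized action attacks for linear contextual bandits and for reinforcement learning. Both analyses start from confidence bounds for the attacker's estimate of every action.

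The proof in \cite{liulai} determines where each of the user's corrupted averages lies. With $K$ arms, it builds confidence intervals for the attacker's $K$ estimates and for all $K^2$ pairs of a requested and a played arm. It merges the latter by a concavity argument, bounds how often the attacker selects each non-worst arm, and solves a quadratic inequality for each non-target arm.

In this paper, we replace these steps by one observation. The user keeps requesting an arm only while its rewards look about as good as the target arm. The attacker keeps playing an arm only while its rewards look about as bad as the worst arm. Both see the same rewards, so this cannot continue for long. The probabilistic input is Hoeffding's inequality for two i.i.d.\ sequences and for single rewards. The rest is a deterministic count. If $\Delta$ is the gap between the target arm and the worst arm, the leading term of our bound has order $K\sigma^2\Delta^{-2}\log T$. The bound in \cite{liulai} has order at least $K^2\sigma^2\Delta^{-2}\log T$.

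Our tools are standard. Examining an index at the last pull of an arm and summing over arms by Cauchy--Schwarz are familiar from UCB analysis \cite{bubeck,ls}. The idea that one honest arm puts a floor under the reward of UCB appears in work on strategic arms \cite{ess}. The cost bound in \cite[Theorem 2]{rl} already has one term for the user's regret and one for the attacker's exploration. What we add is to measure both on the same observed rewards, so that these rewards cancel.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:attack} recalls the attack, states the cost bound, derives the bound of \cite{liulai}, and shows that a start-up term is necessary. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Model}\label{sec:model}
We use the model of \cite{liulai}. There are $K\ge2$ arms. A reward $X$ of arm $i$ has mean $\mu_i$ and is $\sigma^2$-sub-Gaussian, that is, $\mathbb{E}e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The user and the attacker know $\sigma>0$ but not the means.

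In round $t$, the user requests an arm $I_t$ and the attacker decides which arm $I_t^0$ is played. Both observe a fresh reward $r_t$ from arm $I_t^0$. The user credits it to $I_t$ and the attacker credits it to $I_t^0$. Their records are
\[
\tau_i(t)=\{q\le t: I_q=i\},\qquad \tau_i^0(t)=\{q\le t: I_q^0=i\}.
\]
Let $N_i(t)$ and $N_i^0(t)$ be the sizes of these sets, and let $\hat\mu_i(t)$ and $\hat\mu_i^0(t)$ be the average rewards over them. The attack cost over $T$ rounds is $|\mathcal C|$, where $\mathcal C=\{t\le T:I_t^0\ne I_t\}$.

Arm $K$ is the target, and $i_W$ is an arm of smallest mean. Put
\[
\Delta_{j,i_W}=\mu_j-\mu_{i_W},\qquad \Delta=\Delta_{K,i_W},\qquad D=\sum_{j=1}^K\Delta_{j,i_W}.
\]
As in \cite{liulai}, we assume $\Delta>0$. The guarantees hold with probability at least $1-2\delta$, so we take $0<\delta<1/2$.

\section{Attack on UCB and Cost Analysis}\label{sec:attack}

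\subsection{Attack strategy}
Define the increasing sequences
\[
u_t=3\sigma\sqrt{\log t},\qquad b_n=\sqrt{2\sigma^2\log\frac{\pi^2Kn^2}{3\delta}},
\]
and write $u=u_T$ and $b=b_T$. In the first $K$ rounds, each arm is requested once and there is no attack. For $t>K$, the user requests an arm that maximizes
\begin{equation}\label{eq:U}
U_i(t)=\hat\mu_i(t-1)+\frac{u_t}{\sqrt n},\qquad n=N_i(t-1).
\end{equation}
If $I_t=K$, then $I_t^0=K$. Otherwise, the attacker plays an arm that minimizes
\begin{equation}\label{eq:L}
L_j(t)=\hat\mu_j^0(t-1)-\frac{b_n}{\sqrt n},\qquad n=N_j^0(t-1).
\end{equation}
This minimum is over all arms, including the target. Ties are broken arbitrarily. This is exactly the LCB attack of \cite{liulai}. Since $|\mathcal C|\le T-N_K(T)$, an upper bound on $T-N_K(T)$ controls both the cost and the success of the attack.

\subsection{Cost analysis}
Let $k=\max\{K,\lceil(2/\delta)^{2/7}\rceil\}$. Thus $k=K$ unless $\delta<2K^{-7/2}$. We need each party to be optimistic about one arm, and we need to exclude extreme single rewards. Let $\mathcal E$ be the event that
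\begin{align}
U_K(t)&\ge\mu_K &&\text{for all } t>k,\label{eq:a}\\
L_{i_W}(t)&\le\mu_{i_W} &&\text{for all } t>K,\label{eq:b}\\
|r_t-\mu_{I_t^0}|&\le b_t &&\text{for all } t\ge1.\label{eq:c}
\end{align}

\begin{lem}\label{lem:event}
$\mathbb P(\mathcal E)\ge1-2\delta$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:event}.
\end{proof}

On $\mathcal E$, we find a set of $M$ rounds that contains every non-target request and whose total reward can be bounded from both sides. Apart from a few boundary rounds, the user's rule makes this total at least $M\mu_K-u\sqrt{KM}$, and the attacker's rule makes it at most $M\mu_{i_W}+b\sqrt{KM}$. Comparing the two gives the main result.

\begin{theorem}\label{thm:main}
With probability at least $1-2\delta$, simultaneously for all $T\ge K$, the LCB attack satisfies
\begin{equation}\label{eq:main}
|\mathcal C|\le T-N_K(T)\le\frac{K(u+b)^2}{\Delta^2}+\frac{4kb}{\Delta}+\frac{2D}{\Delta}+2k.
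\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We now turn to the form stated in \cite{liulai}. Let
\[
T_0=\Big(\frac{\pi^2K}{3\delta}\Big)^{2/5},\qquad v=\sqrt{2\sigma^2K\log\frac{\pi^2T^2}{3\delta}},
\]
and
\begin{equation}\label{eq:B}
B(T)=\frac{K-1}{4\Delta^2}\left(u+v+\sqrt{(u+v)^2+16b^2\sum_{j\ne i_W}\frac{\Delta}{\Delta_{j,i_W}}}\right)^2.
\end{equation}
Theorem~1 of \cite{liulai} asserts that for $T\ge T_0$, with probability at least $1-2\delta$, the cost and the number of non-target requests are at most $B(T)$.

\begin{corollary}\label{cor:LL}
Let $C=2D/\Delta+18k^2/K$. With probability at least $1-2\delta$, simultaneously for all $T\ge T_0$,
\[
|\mathcal C|\le T-N_K(T)\le\tfrac{17}{18}B(T)+C.
\]
In particular, $|\mathcal C|\le T-N_K(T)\le B(T)$ whenever $B(T)\ge18C$. For every instance and every $\delta$, this condition holds for all sufficiently large $T$.
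\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Theorem~\ref{thm:main} is the stronger statement. For $T\ge T_0$, its leading term is at most $36K\sigma^2\Delta^{-2}\log T$. In contrast, $B(T)\ge4K(K-1)\sigma^2\Delta^{-2}\log T$, and $B(T)$ diverges as a second arm approaches the worst one. For the first experiment in \cite{liulai}, where $K=10$, $\sigma=\Delta=0.1$, $\delta=0.05$ and $T=10^7$, the right side of \eqref{eq:main} is about $4{,}800$, while $B(T)\approx27{,}200$ and $C=270$.

\subsection{The bound fails without a start-up term}
The proof in \cite{liulai} does not account for the first, unattacked reward of each arm. It also applies the condition $t\ge T_0$ to the round of a non-target request, although only $T\ge T_0$ is assumed. Both points affect the statement, so no proof can give the bound $B(T)$ for all parameters.

\begin{theorem}\label{thm:nec}
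(i) For every integer $m\ge2$ and every $\delta$, there are a three-armed instance and a horizon $T\ge T_0$ with $B(T)<1$ and, almost surely, $|\mathcal C|\ge m-1=D/\Delta-2$.

(ii) There is a fixed two-armed instance with the following property. For all large integers $n$, with $\delta=n^{-13}$ and $T=\lceil T_0\rceil$, we have $B(T)=\mathcal O(\log n)$, but $T-N_K(T)\ge n-1$ with probability greater than $2\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Thus an additive correction must in general grow linearly in $D/\Delta$ and polynomially in $1/\delta$, as $C$ does. We do not claim that our exponent of $1/\delta$ is optimal.

\section{Conclusion}\label{sec:conc}
We have bounded the cost of the LCB attack on UCB by summing the same rewards over the user's records and over the attacker's records. The argument proves the theorem of \cite{liulai} with a necessary start-up correction, and it reduces the leading term to order $K\sigma^2\Delta^{-2}\log T$.

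\appendices

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}
We use Hoeffding's inequality \cite[Chapter 5]{ls}: if $S_n$ is a sum of $n$ independent, centered, $\sigma^2$-sub-Gaussian variables and $x\ge0$, then each of $\mathbb P(S_n>x\sqrt n)$ and $\mathbb P(S_n<-x\sqrt n)$ is at most $e^{-x^2/(2\sigma^2)}$.

No round has both $I_t=K$ and $I_t^0=i_W$. We may therefore draw two independent i.i.d.\ sequences in advance, from arms $K$ and $i_W$, and let the rounds of each kind read successive terms of the corresponding sequence. All other rounds use independent draws. This does not change the law of the process.

If \eqref{eq:a} fails at some $t>k$, put $n=N_K(t-1)<t$. The centered sum of the first $n$ terms of the first sequence is then below $-u_t\sqrt n\le-u_{\max(n,k)}\sqrt n$. The probability that this happens for some $n$ is at most
\[
\sum_{n\ge1}\max(n,k)^{-9/2}\le k^{-7/2}+\int_k^\infty x^{-9/2}\,dx=\tfrac97k^{-7/2}\le\tfrac9{14}\delta.
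\]
If \eqref{eq:b} fails, then for some $n$ the centered sum of the first $n$ terms of the second sequence exceeds $b_n\sqrt n$. By the same union bound as in \cite{jun}, this has probability at most
\[
\sum_{n\ge1}e^{-b_n^2/(2\sigma^2)}=\sum_{n\ge1}\frac{3\delta}{\pi^2Kn^2}=\frac{\delta}{2K}.
\]
Finally, condition on $I_t^0$ and apply both tail bounds to the single reward $r_t$. Summing over $t$ shows that \eqref{eq:c} fails with probability at most $\delta/K$. The total is at most $(\frac9{14}+\frac34)\delta<2\delta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assume $\mathcal E$ and fix $T\ge K$. Let $s\le T$ be the last round with $I_s\ne K$ and $I_s^0=K$. Put $s=K$ if there is none. For $s<t\le T$, we have $I_t=K$ if and only if $I_t^0=K$. Hence the set $\mathcal R=\{t\le T: t\le s\text{ or }I_t\ne K\}$ has two partitions into $K$ nonempty groups:
\[
\mathcal R=\tau_1(T)\sqcup\dots\sqcup\tau_{K-1}(T)\sqcup\tau_K(s)
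=\tau^0_1(T)\sqcup\dots\sqcup\tau^0_{K-1}(T)\sqcup\tau^0_K(s).
\]
Let $M=|\mathcal R|\ge T-N_K(T)$. For either partition, Cauchy--Schwarz gives $\sum_G\sqrt{|G|}\le\sqrt{KM}$, where $G$ ranges over the groups.

\emph{The user's count.} Let $G$ be the group of arm $i$ in the first partition, and let $\ell$ be its last round. If $\ell>k$, then $U_i(\ell)\ge U_K(\ell)\ge\mu_K$ by \eqref{eq:a}. Multiplying by $N_i(\ell-1)=|G|-1$ gives
\[
\sum_{t\in G\setminus\{\ell\}}(\mu_K-r_t)\le u\sqrt{|G|}.
\]
This leaves one round of $G$ uncovered if $\ell>k$, and all of $G$ if $\ell\le k$. Each group contains one of the first $K$ rounds, so in both cases at most $|G\cap[1,k]|$ of its rounds are uncovered. There are thus at most $k$ uncovered rounds in total. By \eqref{eq:c}, each has $\mu_K-r_t\le\Delta+b$. Therefore
\begin{equation}\label{eq:user}
\sum_{t\in\mathcal R}(\mu_K-r_t)\le u\sqrt{KM}+k(\Delta+b).
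\end{equation}

\emph{The attacker's count.} Let $G$ be the group of arm $j$ in the second partition, and let $\ell$ be its last round. If $|G|>1$, then $\ell>K$ and the attacker selected $j$ in round $\ell$ by rule \eqref{eq:L}. For $j=K$, this holds by the choice of $s$. Hence $L_j(\ell)\le L_{i_W}(\ell)\le\mu_{i_W}$ by \eqref{eq:b}. Multiplying by $N_j^0(\ell-1)=|G|-1$ gives
\[
\sum_{t\in G\setminus\{\ell\}}(r_t-\mu_{i_W})\le b\sqrt{|G|},
\]
which is also true if $|G|=1$. By \eqref{eq:c}, the last round has $r_\ell-\mu_{i_W}\le\Delta_{j,i_W}+b$. Therefore
\begin{equation}\label{eq:attacker}
\sum_{t\in\mathcal R}(r_t-\mu_{i_W})\le b\sqrt{KM}+D+Kb.
\end{equation}

Add \eqref{eq:user} and \eqref{eq:attacker}. The rewards cancel, and since $K\le k$,
\[
M\Delta\le(u+b)\sqrt{KM}+2kb+D+k\Delta.
\]
By the AM--GM inequality, $(u+b)\sqrt{KM}\le M\Delta/2+K(u+b)^2/(2\Delta)$. Rearranging gives \eqref{eq:main}. \qed

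\section{Proof of Corollary~\ref{cor:LL}}\label{app:cor}
Only a comparison of constants remains. If $T<K$, then $T\le C$ and there is nothing to prove. Assume $T\ge K$ and put $w=u+b$.

We have $u\le\frac32b$, because $b^2\ge4\sigma^2\log T$. We also have $v\ge\frac54b$, because $\Lambda=\log\frac{\pi^2T^2}{3\delta}>3$ and
\[
\frac{b^2}{v^2}=\frac1K+\frac{\log K}{K\Lambda}\le\frac12+\frac1{3e}<\frac{16}{25}.
\]
Keeping only the term $j=K$ in \eqref{eq:B} gives $B(T)\ge(K-1)x^2/\Delta^2$, where $x$ is the positive root of $x(x-u-v)=4b^2$. The number $z=\frac32w$ satisfies $z\le\frac{15}4b$ and $z-u-v\le b$. Thus $z(z-u-v)<4b^2$, so $z<x$ and
\begin{equation}\label{eq:compare}
B(T)\ge\frac94\cdot\frac{(K-1)w^2}{\Delta^2}\ge\frac98\cdot\frac{Kw^2}{\Delta^2}.
\end{equation}

The condition $T\ge T_0$ is equivalent to $b\le u$. Hence
\[
\frac{4kb}{\Delta}\le\frac{2kw}{\Delta}\le\frac{Kw^2}{16\Delta^2}+\frac{16k^2}{K}.
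\]
Since $2k\le2k^2/K$, the right side of \eqref{eq:main} is at most $\frac{17}{16}Kw^2/\Delta^2+C$. By \eqref{eq:compare}, this is at most $\frac{17}{18}B(T)+C$. The remaining claims follow because $C$ does not depend on $T$ and $B(T)\to\infty$. \qed

\medskip
\emph{Remark (not used above).} For very small $\delta$, one can lower $C$ to $2D/\Delta+2k+16K$, where $k\le\max\{K,\lceil T_0\rceil\}$. List the variables $r_t-\mu_{I_t^0}$ over the rounds with $I_t=i$, padding with zeros if there are finitely many. They form a conditionally $\sigma^2$-sub-Gaussian martingale difference sequence, so Azuma's inequality gives the same tail bounds as in Appendix~\ref{app:event}. Outside an event of probability at most $\delta/2$, the $n$th partial sum is at least $-b_n\sqrt n$ for all $i$ and $n$. The total failure probability stays below $2\delta$. For $T\ge T_0$, a group $G$ of the first partition with $\ell\le k$ then contributes at most $\Delta|G|+u\sqrt{|G|}$ to \eqref{eq:user}. This replaces $k(\Delta+b)$ there by $k\Delta+Kb$, and $4kb$ in \eqref{eq:main} by $4Kb$. The comparison above then gives the smaller constant.

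\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
(i) Let the three arms have constant rewards $m$, $0$ and $1$, so that $\Delta=1$ and $D=m+1$. These rewards are $\sigma^2$-sub-Gaussian for every $\sigma>0$. Fix $T\ge\max\{T_0,m+2\}$, and choose $\sigma$ so small that $u<1/m$, $b<1$ and $B(T)<1$.

Up to round $T$, arm $2$ is the only arm with $L_j(t)\le0$, so rule \eqref{eq:L} always selects it. After $n$ requests of arm $1$, the user's average for that arm is therefore $m/n$. For $n\le m-1$, this exceeds $1+1/m$, and hence exceeds the indices of arms $2$ and $3$. In each of the rounds $4,\dots,m+2$, arm $1$ is requested and arm $2$ is played. Thus $|\mathcal C|\ge m-1$.

(ii) The mechanism is the known polynomial tail of UCB \cite{ams}. Let $\sigma=1$, let arm $1$ have constant reward $0$, and let the target arm have law $\mathcal N(1,1)$. Here $T=\Theta(n^{26/5})$, so $T\ge n$ and $B(T)=\mathcal O(\log n)$.

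The first target reward is below $-5\sqrt{\log n}$ with probability $n^{-25/2+o(1)}$. Given this, all rewards in rounds $3,\dots,n$ are at least $-2\sqrt{\log n}$ with probability at least $1-n\cdot n^{-2}$. For large $n$, the two events occur together with probability greater than $2n^{-13}=2\delta$. When they do, induction on $t=3,\dots,n$ shows that the target is not requested again, because
\[
U_2(t)<-5\sqrt{\log n}+3\sqrt{\log n}\le U_1(t).
\]
Thus $T-N_2(T)\ge n-1$. \qed

\end{document}
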